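# GENERATION ERROR BOUND WITHOUT A PRUNING FLOOR FOR DISTRIBUTED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workers that train a diffusion model together can often hold only pruned submodels. The existing generation error bound for this setting has terms that do not vanish with training, and it requires the full model during generation. We prove a KL bound for workers that run only randomly pruned submodels in both phases. It depends on the score error of the *mean* submodel alone, and its optimization error tends to zero. The data need only a finite second moment.

Suppose the normalized output of a submodel has squared norm at most $V$ and second-moment matrix at most $\Lambda I_d$, where $d\le\Lambda\le V$. Our sampler uses $\tilde O(\sqrt{dV}+\Lambda)$ submodel evaluations, with polylogarithmic dependence on the accuracy. The best earlier high-accuracy method for noisy evaluations has cost linear in $V$. We also show that $\Omega(\sqrt V+\Lambda)$ evaluations are necessary, so our cost is optimal up to logarithms when $\Lambda\ge\sqrt{dV}$.

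## 1 INTRODUCTION

Distributed training lets several workers learn a diffusion model without pooling their data. When memory and bandwidth are limited, each worker receives a pruned copy of the score network. It is then important to know how pruning affects the generated distribution.

The paper *$d$-Linear Generation Error Bound for Distributed Diffusion Models*, which we call DLG, addresses this question. Its Theorem 1 bounds the average gradient norm of pruned training. Its Corollary 2 combines this with Benton et al. (2024) to bound each worker's KL error by a quantity of the form

$$O\Big(F(\theta_0)+\text{pruning terms}+\sqrt{\Gamma^*SQ}\,(\sigma_1^2+\sigma_2^2)+\cdots+\kappa dT+\kappa^2dK+de^{-2T}\Big).$$

Here $Q$ is the number of rounds, $S$ the number of local steps, $\Gamma^*$ the mask coverage, and $K$ the number of denoising steps, whose size is controlled by $\kappa$. This bound contains the loss of the untrained model and grows with $Q$. It requires pruning to remove less than half of the squared parameter norm. It also assumes that a worker unable to train the full network can run that network to generate.

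We remove these restrictions by changing how submodels are used. One submodel may be a poor score estimate even when the average over masks is accurate. We train this average and sample from it, without ever computing it. Our contributions are as follows.

- **A generation error bound with no pruning variance.** For any architecture and mask distribution with bounded outputs, the KL error is controlled by the score error of the mean submodel (Theorem 2). The cost is $\tilde O(\sqrt{dV}+\Lambda)$ evaluations. To our knowledge, no earlier high-accuracy diffusion sampler has a cost sublinear in the noise level $V$. Theorem 3 shows that the powers of $V$ and $\Lambda$ are optimal.
- **An end-to-end bound whose training terms vanish.** Training with pairs of masks converges with no condition on pruning level or coverage (Theorem 1). The limiting generation error is bounded in terms of approximation error alone. For a common mask distribution, we also identify the exact cost of data heterogeneity (Corollary 2).

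## 2 RELATED WORK

For a fixed score network, Benton et al. (2024) reach KL discretization error $\epsilon$ in $\tilde O(d/\epsilon)$ evaluations. Chen et al. (2026a) reduce this to $\tilde O(d)$ by sampling each reverse transition as a tilted Gaussian, a reduction that we also use. Chen et al. (2026c) and Wang & Zhang (2026) reach $\tilde O(\sqrt d)$ at the price of polynomially amplified score error. They also show that nearly $d$ evaluations are needed without such amplification. Applied to a pruned network, all these results charge its entire $L^2$ error, including the variance over masks.

The closest work is Chen et al. (2026b), which gives high-accuracy log-concave sampling from unbiased stochastic gradients. Their Remark 1 observes that the method extends to diffusion models, without carrying out the extension. Their Theorem 3.2 needs an inverse step size of at least the squared norm of the noise. In our notation, this leads to $\tilde O(V)$ evaluations. We improve on that count by the factor $\min\{\sqrt{V/d},\,V/\Lambda\}$, up to logarithms. Das et al. (2023) exploit the averaging of gradient noise in Langevin dynamics, with polynomial dependence on the accuracy.

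Our sampler builds on several known ideas:

- Exact subsampling in piecewise deterministic samplers appears in Bierkens et al. (2019).
- The harmonic flow is that of the Boomerang sampler (Bierkens et al., 2020). We replace its reflections by small transport maps.
- These maps create a friction that offsets gradient noise, as in Chen et al. (2014).
- The mixing proof adapts $L^2$ hypocoercivity (Dolbeault et al., 2015; Andrieu et al., 2021; Lu & Wang, 2022) in resolvent form (Bernard et al., 2022).

For training, Zhou et al. (2023) analyze arbitrary pruning with a residual error term. Demidovich et al. (2025) minimize the mask-averaged loss, whereas we minimize the loss of the mask-averaged network. We do so by double sampling (Baird, 1995), followed by a standard local SGD argument (Koloskova et al., 2020). The main new result is Theorem 2.

## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\varphi$ for $\mathcal N(0,I_d)$. The letter $C$ denotes universal constants.

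### 3.1 DIFFUSION MODELS

Worker $n\in\{1,\dots,N\}$ has data distribution $q_{n,0}$ on $\mathbb R^d$. The forward process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ has marginals $q_{n,t}$. With $\beta_t=1-e^{-2t}$, we have $X_t=e^{-t}X_0+\sqrt{\beta_t}Z$ for $Z\sim\varphi$. Tweedie's formula gives

$$\sqrt{\beta_t}\,\nabla\log q_{n,t}(X_t)=-\mathbb E[Z\mid X_t].\tag{1}$$

We use a grid $\delta=t_0<\dots<t_K=T$ in forward time, with $\gamma_k=t_{k+1}-t_k$. As in DLG, the target is the early-stopped law $q_{n,\delta}$.

### 3.2 DISTRIBUTED LEARNING WITH RANDOM PRUNING

The full network $s_\theta$ has parameter $\theta\in\mathbb R^D$. A mask $m\in\{0,1\}^D$ defines a submodel $s_{\theta,m}(x,t)$. This can be any measurable function that depends on $\theta$ only through $\theta\odot m$, so rescaling after pruning is allowed.

Worker $n$ draws masks from an arbitrary distribution $\pi_n$. Its *mean network* and its score error are

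$$\bar s_{n,\theta}=\mathbb E_{m\sim\pi_n}s_{\theta,m},\qquad \mathcal E_n(\theta)=\sum_{k=0}^{K-1}\gamma_k\,\mathbb E_{q_{n,t_k}}\big|\bar s_{n,\theta}(\cdot,t_k)-\nabla\log q_{n,t_k}\big|^2 .$$

We call pruning *unbiased* if $\bar s_{n,\theta}=s_\theta$. The theorems do not require this.

## 4 DISTRIBUTED LEARNING OF DIFFUSION MODELS WITH RANDOM PRUNING

**Training.** Let $\zeta_k=\nabla\log q(X_{t_k}\mid X_0)$ with $X_0\sim q_{n,0}$. For two masks, define

$$F_n^{m,m'}(\theta)=\sum_{k=0}^{K-1}\gamma_k\,\mathbb E\big\langle s_{\theta,m}(X_{t_k},t_k)-\zeta_k,\ s_{\theta,m'}(X_{t_k},t_k)-\zeta_k\big\rangle .$$

Let $F_n$ be its mean over independent $m,m'\sim\pi_n$, and let $F=\frac1N\sum_nF_n$. By independence, $F_n$ is the denoising score matching loss of $\bar s_{n,\theta}$. Hence $F_n-\mathcal E_n$ does not depend on $\theta$ (Vincent, 2011).

In round $q$, each worker independently draws two masks and downloads the two submodels of $\theta_q$. It takes $S$ SGD steps of size $\eta$ on $F_n^{m,m'}$ and uploads its increment, which is zero outside the masks. The server adds the average of the $N$ increments to $\theta_q$. Without pruning, this is the training algorithm of DLG.

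**Assumption 1 (Lipschitzian gradient).** Every $F_n^{m,m'}$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded submodels).** There are constants $d\le\Lambda\le V$ such that, for all $n,\theta,x,t$ and all $m$ in the support of $\pi_n$,

$$\beta_t|s_{\theta,m}(x,t)|^2\le V,\qquad \beta_t\,\mathbb E_{m\sim\pi_n}\big[s_{\theta,m}(x,t)s_{\theta,m}(x,t)^\top\big]\preceq\Lambda I_d .$$

**Assumption 3 (Bounded variance).** Given the masks and the past, each stochastic gradient is unbiased for $\nabla F_n^{m,m'}$ with variance at most $\sigma_1^2$. Moreover, for all $n$ and $\theta$,

$$|\nabla F_n-\nabla F|^2\le\sigma_2^2,\qquad \mathbb E_{m,m'}|\nabla F_n^{m,m'}-\nabla F_n|^2\le\sigma_3^2 .$$

**Assumption 4 (Data distribution).** For every $n$, $\mathbb E_{q_{n,0}}|X_0|^2\le M_2$.

Without pruning, $\sigma_3=0$ and Assumptions 1, 3 and 4 are those of DLG, minus its covariance normalization. Assumption 2 and $\sigma_3$ replace its pruning and coverage conditions. None of these constants needs to be small, and $\Lambda=V$ is always admissible.

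**Theorem 1.** *Suppose Assumptions 1 and 3 hold and $\eta\le1/(8LS)$. Put $\Delta=F(\theta_0)-\inf F$ and $\varsigma^2=\sigma_3^2+\sigma_1^2/S$. Then*

$$\frac1Q\sum_{q=0}^{Q-1}\mathbb E|\nabla F(\theta_q)|^2\le\frac{2\Delta}{\eta SQ}+\frac{2\eta SL\varsigma^2}{N}+9\eta^2S^2L^2(\sigma_2^2+\varsigma^2).$$

**Corollary 1.** *For a suitable $\eta$, the right-hand side is at most*

$$\varepsilon_Q:=\frac{16L\Delta}{Q}+4\sqrt{\frac{L\Delta\varsigma^2}{NQ}}+11\Big(\frac{L\Delta}{Q}\Big)^{2/3}(\sigma_2^2+\varsigma^2)^{1/3}.$$

Thus the constant term $\frac53(\sigma_1^2+\sigma_2^2)$ in Corollary 1 of DLG disappears.

**Generation.** Fix $\epsilon,\delta\in(0,\frac12]$ and a sufficiently large universal constant $C_1$. Choose an integer $\ell$ and parameters

$$\ell\ge C_1\log\frac{2(V+M_2)}{\epsilon\delta},\qquad \kappa=\frac1{d\ell^5},\qquad b=\ell\big(\sqrt{\kappa V}+\kappa\Lambda\big).$$

Define the grid by $e^{2t_k}-1=(1+\kappa)^k(e^{2\delta}-1)$. Let $K\ge1$ be the first index at which this quantity is at least $(d+M_2)/\epsilon$. Put $\omega_k^2=e^{2\gamma_k}-1=\kappa\beta_{t_k}$.

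Let $\psi(z)$ be $z$ times a fixed smooth even cutoff with values in $[0,1]$. The cutoff equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Since $\psi$ is odd and $|\psi|\le\frac12$, the function $1+\psi(|u|z)$ is a probability density relative to $\mathcal N(0,1)$ for each $u\in\mathbb R^d$. Let $\vartheta_u$ be the increasing map that transports $\mathcal N(0,1)$ to this law.

The *kick* $\Psi_u(v)$ applies $\vartheta_u$ to the coordinate of $v$ along $u/|u|$ and keeps the orthogonal part. We let $\Psi_0$ be the identity.

> **Step$(g)$**, for a random field $g(y,m)$. Draw $y,v\sim\varphi$ independently. Follow $\dot y=v$, $\dot v=-y$, interrupted by two independent Poisson clocks.
>
> - At rate $1$, redraw $v\sim\varphi$.
> - At rate $b$, draw a fresh mask $m$ and set $v\leftarrow\Psi_{g(y,m)/b}(v)$.
>
> Run for $\ell$ epochs with independent exponential durations of mean $120$. Return $y$.

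Worker $n$ draws $Y_K\sim\varphi$. For $k=K-1,\dots,0$, using masks from $\pi_n$, it sets

$$Y_k=e^{\gamma_k}Y_{k+1}+\omega_k\,\mathrm{Step}(g_k),\qquad g_k(y,m)=\omega_k\,s_{\theta,m}\big(e^{\gamma_k}Y_{k+1}+\omega_ky,\ t_k\big).\tag{2}$$

Let $p_n$ be the law of $Y_0$ given $\theta$.

**Theorem 2.** *Under Assumptions 2 and 4, for every $\theta$ and every worker $n$,*

$$\mathrm{KL}(q_{n,\delta}\,\|\,p_n)\le C\chi\,\mathcal E_n(\theta)+\epsilon .$$

*Here $\chi=1$ if $\beta_t|\bar s_{n,\theta}|^2\le d\ell$ everywhere, and $\chi=\ell^5$ otherwise. The expected number of submodel evaluations is at most*

$$120\,\ell^6\big(\sqrt{dV}+\Lambda\big).$$

Neither the true score nor the submodels need to be Lipschitz. The parameter $\theta$ may come from any training procedure, including that of DLG.

To combine the two theorems, suppose $\theta\mapsto\bar s_{n,\theta}(\cdot,t_k)$ is differentiable in $L^2(q_{n,t_k})$. For $B\ge0$, define the approximation error of the linearized model,

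$$\mathcal A_B(\theta)=\min_{|u|\le B}\frac1N\sum_{n,k}\gamma_k\,\mathbb E_{q_{n,t_k}}\big|\bar s_{n,\theta}+(\partial_\theta\bar s_{n,\theta})u-\nabla\log q_{n,t_k}\big|^2 .$$

Some approximation term is unavoidable, because Assumptions 1–4 allow the network to be identically zero.

**Corollary 2.** *Suppose Assumptions 1–4 hold. Train as in Corollary 1, and generate with $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{Q-1}$. Let $\chi$ be the largest value it takes in Theorem 2 over $n$ and $\theta$.*

*(a) For every $B\ge0$,*

$$\frac1N\sum_n\mathbb E\,\mathrm{KL}(q_{n,\delta}\|p_n)\le C\chi\big(\mathbb E\mathcal A_B(\hat\theta)+B\sqrt{\varepsilon_Q}\big)+\epsilon .$$

*(b) If $|\nabla F|^2\ge2\mu(F-\inf F)$ for some $\mu>0$, the bracket can be replaced by $\inf_\theta\frac1N\sum_n\mathcal E_n(\theta)+\varepsilon_Q/(2\mu)$.*

*(c) Suppose all $\pi_n$ coincide, so that $p_n=p$. Let $\bar q_t=\frac1N\sum_nq_{n,t}$. Then (a) and (b) bound $\mathbb E\,\mathrm{KL}(\bar q_\delta\|p)$, with approximation errors measured against $\bar q_t$. Moreover,*

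$$\frac1N\sum_n\mathrm{KL}(q_{n,\delta}\|p)=I+\mathrm{KL}(\bar q_\delta\|p),\qquad I=\frac1N\sum_n\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)\le\log N .$$

*No common generator has average error below $I$.*

For unbiased pruning, these approximation errors are those of the unpruned architecture. The pruning variance affects the number of rounds and evaluations, and it adds no term to the limiting bound.

**Remark 1 (Pruning can reduce total work).** Let $s_\theta=\sum_{j=1}^Ma_j$ be a sum of subnetworks with separate parameters. Suppose that, for some $A\ge1$ and $\rho\in[1,M]$,

$$\beta_t|a_j|^2\le \frac{A^2d}{M},\qquad \beta_t\sum_ja_ja_j^\top\preceq\rho\,\frac{A^2d}{M}I_d .$$

Orthogonal outputs give $\rho=1$. Keeping one uniformly random block and multiplying it by $M$ is unbiased, with $V=A^2dM$ and $\Lambda=\rho A^2d$. If $A=\tilde O(1)$ and $\rho\le\sqrt M$, Theorem 2 uses $\tilde O(d\sqrt M)$ block evaluations. Running Chen et al. (2026a) on the full network, or Chen et al. (2026b) on random blocks, costs $\tilde O(dM)$.

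The last result concerns samplers that learn about the data only by drawing independent submodels. A drawn submodel may be evaluated at any number of points.

**Theorem 3.** *Let $64d\le\Lambda\le V$, $\delta\le\frac12$ and $\epsilon\le10^{-4}\min\{1,\Lambda^2/V\}$. Consider instances with data $\mathcal N(ae_1,I_d)$, $|a|\le1$, that satisfy Assumption 2 and whose mean network has mean squared score error at most $2e^{-\Lambda/32}$ at every time. A sampler with KL error at most $\epsilon$ on all these instances draws, on one of them, at least $(\sqrt V+\Lambda)/80$ submodels in expectation.*

## 5 THEORETICAL GUARANTEE

This section explains the two upper bounds. Complete proofs are in the appendices.

### 5.1 PROOF SKETCH OF THEOREM 1

The paired loss has an unbiased gradient at the start of each round. The mask therefore contributes centered noise, which averages over workers. The only bias comes from local drift, and smoothness makes its square of order $(\eta SL)^2$.

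### 5.2 PROOF SKETCH OF THEOREM 2

**Cancelling the pruning noise.** After rescaling, a reverse transition has law $r\varphi$, where $r$ is close to one with high probability. A kick multiplies the Gaussian velocity density by $1+\langle g,v\rangle/b$, apart from a negligible tail. This factor is linear in $g$, so only the mean field $\bar g$ survives averaging. Kicks change the density $r$ at rate $r\langle\bar g,v\rangle$, while the flow changes it at rate $-\langle\nabla r,v\rangle$. The two cancel when $\bar g=\nabla\log r$.

**Obtaining the square root.** The linear formula requires $b$ to exceed $|g|$, rather than $|g|^2$. Kicks also create a friction of size $\|\mathbb Egg^\top\|_{\rm op}/b$, which must stay bounded for fast mixing. Hence $b\approx\sqrt{\kappa V}+\kappa\Lambda$ suffices. Summing over about $1/\kappa\approx d$ steps gives $\sqrt{dV}+\Lambda$.

**Handling irregular submodels.** We prove mixing relative to the Gaussian measure, using test functions linear in $v$. No derivative of a submodel appears, and the true score enters only through an $L^2$ source term.

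## 6 CONCLUSION

Workers can train and sample a diffusion model using only randomly pruned submodels, with no error floor from the variation between submodels. The sampling cost depends on the square root of $V$ and on the top eigenvalue $\Lambda$. It is optimal up to logarithms when $\Lambda\ge\sqrt{dV}$. In the remaining range, a gap of at most $\sqrt d$, up to logarithms, is left open.

## A PROOF OF THEOREM 1 AND COROLLARY 1

Condition on $\theta_q$. Write $\bar\eta=\eta S$ and $G=\nabla F(\theta_q)$. Let $\tilde F_n$ be the paired loss drawn by worker $n$, with local iterates $\theta_{n,s}$ and gradient noises $\xi_{n,s}$. Then $\theta_{q+1}-\theta_q=-\bar\eta(G+\xi+U)$, where

$$\xi=\frac1N\sum_n\Big(\nabla\tilde F_n(\theta_q)-\nabla F_n(\theta_q)+\frac1S\sum_{s<S}\xi_{n,s}\Big),\qquad U=\frac1{NS}\sum_{n,\,s<S}\big(\nabla\tilde F_n(\theta_{n,s})-\nabla\tilde F_n(\theta_q)\big).$$

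Independence across workers and orthogonality of martingale differences give $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\varsigma^2/N$.

Let $D_n=\max_{s\le S}\mathbb E|\theta_{n,s}-\theta_q|^2$. Split each local gradient into its value at $\theta_q$, its change since then, and its noise. This gives

$$D_n\le3\bar\eta^2\big(\mathbb E|\nabla\tilde F_n(\theta_q)|^2+L^2D_n+\sigma_1^2/S\big).$$

We have $\bar\eta L\le\frac18$ and $\frac1N\sum_n\mathbb E|\nabla\tilde F_n(\theta_q)|^2\le|G|^2+\sigma_2^2+\sigma_3^2$. Therefore

$$\mathbb E|U|^2\le\frac{L^2}N\sum_nD_n\le4\bar\eta^2L^2\big(|G|^2+\sigma_2^2+\varsigma^2\big).$$

Now use smoothness of $F$, together with $-\langle G,U\rangle\le\frac14|G|^2+|U|^2$ and $|G+\xi+U|^2\le2|G+\xi|^2+2|U|^2$:

$$\begin{aligned}\mathbb EF(\theta_{q+1})-F(\theta_q)&\le-\bar\eta\big(\tfrac34-\bar\eta L\big)|G|^2+\bar\eta(1+\bar\eta L)\mathbb E|U|^2+L\bar\eta^2\varsigma^2/N\\&\le-\tfrac{\bar\eta}2|G|^2+\tfrac92\bar\eta^3L^2(\sigma_2^2+\varsigma^2)+L\bar\eta^2\varsigma^2/N .\end{aligned}$$

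Summing over $q$ proves Theorem 1. For Corollary 1, take

$$\bar\eta=\min\Big\{\frac1{8L},\ \Big(\frac{N\Delta}{LQ\varsigma^2}\Big)^{1/2},\ \Big(\frac{\Delta}{QL^2(\sigma_2^2+\varsigma^2)}\Big)^{1/3}\Big\}$$

and bound $1/\bar\eta$ by the sum of the three reciprocals. If $\Delta=0$, take $\eta=0$. ∎

## B PROPERTIES OF THE KICK

We use Caffarelli's contraction theorem in one dimension (Caffarelli, 2000; see Chewi & Pooladian, 2023). Let $e^{-U_0}$ and $e^{-U_1}$ be smooth positive probability densities on $\mathbb R$ with $U_0''\le a_0$ and $U_1''\ge a_1>0$. Then the increasing map transporting the first to the second is $\sqrt{a_0/a_1}$-Lipschitz.

**Lemma 1.** *The map $\Psi_u$ is a bijection that transports $\varphi$ to $(1+\psi(\langle u,\cdot\rangle))\varphi$. Let $C_\psi=\sup|(\log(1+\psi))''|$. If $C_\psi|u|^2\le\frac12$, then*

$$-C_\psi uu^\top\preceq\nabla\Psi_u-I_d\preceq C_\psi uu^\top .$$

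*Proof.* The first claim follows from the definition. Put $a=C_\psi|u|^2$. The potential $z^2/2-\log(1+\psi(|u|z))$ has second derivative in $[1-a,1+a]$. Applying the contraction theorem to $\vartheta_u$ and to its inverse gives

$$(1+a)^{-1/2}\le\vartheta_u'\le(1-a)^{-1/2}.$$

Hence $|\vartheta_u'-1|\le a$. Finally, $\nabla\Psi_u-I_d=(\vartheta_u'-1)uu^\top/|u|^2$ for $u\neq0$. ∎

## C ANALYSIS OF ONE REVERSE STEP

**Proposition 1.** *Let $g(y,m)$ be measurable, with mean $\bar g(y)$, $|g|\le R$ and $\mathbb E_mgg^\top\preceq\lambda I_d$. Suppose $\ell$ exceeds a universal constant, $R+\lambda\le2^{\ell/4}$ and $b=\ell(R+\lambda)$. Let $\nu=r\varphi$ be a probability measure with $r$ smooth and positive. Put*

$$\mathsf e^2=\mathbb E_\nu|\bar g-\nabla\log r|^2,\qquad \mathsf e_+^2=\mathbb E_\nu\big[|\bar g|^2\mathbf 1\{|\bar g|>\ell^{-2}\}\big],\qquad \Upsilon=\int(r^\ell+r^{-\ell})\,d\varphi .$$

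*Then the output law $\hat\nu$ of* Step$(g)$ *satisfies*

$$\mathrm{KL}(\nu\|\hat\nu)\le C\big(\mathsf e^2+\ell^5\mathsf e_+^2+\Upsilon2^{-\ell/3}\big).$$

*Proof.* Assume the right-hand side is finite. Norms and inner products of functions refer to $\varphi_2=\varphi\otimes\varphi$, and $\|\cdot\|$ is the $L^2$ norm. Let $\Pi$ denote integration over $v$. Set

$$\alpha=\frac1{120},\qquad c=\frac\alpha{2\ell},\qquad \iota=\Upsilon2^{-\ell/2},\qquad \Omega=\{\tfrac12<r<2\}.$$

Note that $\Upsilon\ge2$. Off $\Omega$ we have $1+r^2\le5\cdot2^{-\ell}(r^\ell+r^{-\ell})$. Since $R^2\le2^{\ell/2}$,

$$\int_{\Omega^c}\big(1+r^2+|\bar g|^2\big)\,d\varphi\le C\iota.\tag{3}$$

**Step 1: Truncation.** Define

$$W(y,v)=b\,\mathbb E_m\psi\big(\langle g,v\rangle/b\big),\qquad \Xi=|W-\langle\bar g,v\rangle|+\big(|\langle\bar g,v\rangle|-c\big)_+ .$$

Let $\tilde W$ be $W$ clipped to $[-c,c]$. Then $(W-c)_+\le\Xi$ and $|\tilde W-\langle\bar g,v\rangle|\le\Xi$.

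By Cauchy–Schwarz, a centered Gaussian $X$ with variance at most $\sigma^2$ satisfies

$$\big(\mathbb EX^2\mathbf 1\{|X|>x\}\big)^{1/2}\le2\sigma e^{-x^2/(8\sigma^2)}.$$

Fix $y$. The first term of $\Xi$ is at most $\mathbb E_m|\langle g,v\rangle|\mathbf 1\{|\langle g,v\rangle|>b/4\}$, so its $L^2$ norm in $v$ is at most $2Re^{-\ell^2/128}$. The second term always has norm at most $|\bar g|$. When $|\bar g|\le\ell^{-2}$, its norm is at most $2\ell^{-2}e^{-c^2\ell^4/8}$, and $c^2\ell^4=(\ell/240)^2$. Thus, for large $\ell$,

$$(\Pi\,\Xi^2)^{1/2}\le2^{-\ell}+|\bar g|\,\mathbf 1\{|\bar g|>\ell^{-2}\}.$$

We have $\varphi\le2\nu$ on $\Omega$, and $|\bar g|\le\ell^2|\bar g|^2$ where the indicator is one. Together with (3), this gives

$$\|\Xi\|^2\le C(\mathsf e_+^2+\iota),\qquad \|\Xi\|_1\le C\ell^2(\mathsf e_+^2+\iota).\tag{4}$$

**Step 2: An auxiliary process.** For the analysis only, add flips $v\mapsto-v$ at rate $(W-c)_+$. Densities relative to $\varphi_2$ then evolve with generator

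$$\mathcal L=-\mathcal T+(\Pi-1)+\mathcal J,\qquad \mathcal T=v\cdot\nabla_y-y\cdot\nabla_v,$$

where the adjoint of $\mathcal J$ is

$$\mathcal J^*G=b\,\mathbb E_m\big[G(y,\Psi_{g/b}v)-G(y,v)\big]+(W-c)_+\big[G(y,-v)-G(y,v)\big].$$

The operator $\mathcal T$ generates rotations and is skew-adjoint. The operator $\mathcal J$ is bounded on $L^2$, because its rates are bounded and $1+\psi\le\frac32$. Hence $\mathcal L$ generates a semigroup and has domain $D(\mathcal T)$. Expanding over the jump times identifies this semigroup with the evolution of densities.

By Lemma 1 and the oddness of $W$ in $v$, every function $f$ of $y$ alone satisfies

$$\mathcal Jf=\big[W-(W-c)_++(-W-c)_+\big]f=\tilde Wf.\tag{5}$$

The inequality $a(a'-a)\le(a'^2-a^2)/2$ gives

$$\langle h,\mathcal Jh\rangle\le\tfrac12\int\mathcal J^*(h^2)\,d\varphi_2=\tfrac12\int\tilde Wh^2\,d\varphi_2 .$$

Writing $h^\perp=h-\Pi h$, we obtain

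$$\langle h,\mathcal Lh\rangle\le\tfrac c2\|h\|^2-\|h^\perp\|^2,\qquad h\in D(\mathcal T).\tag{6}$$

Since $\alpha>c/2$, one epoch acts as the positive operator $\mathcal P=\alpha(\alpha-\mathcal L)^{-1}$, which maps $L^2$ into $D(\mathcal T)$. By (5), $\mathcal P(\alpha-\tilde W)=\alpha$. Positivity then gives $\alpha/(\alpha+c)\le\mathcal P1\le\alpha/(\alpha-c)$. The density after $j\le\ell$ epochs therefore satisfies

$$\tfrac12\le H_j:=\mathcal P^j1\le2.\tag{7}$$

Let $\tilde H=\Pi H_\ell$ and $\hat H=d\hat\nu/d\varphi$. The expected number of flips in epoch $j$ is $\alpha^{-1}\langle(W-c)_+,H_j\rangle\le240\|\Xi\|_1$. Coupling the two processes until the first flip yields

$$\|\hat H-\tilde H\|_1\le480\ell\|\Xi\|_1\le C\ell^3(\mathsf e_+^2+\iota).\tag{8}$$

**Step 3: Coercivity.** We claim that every bounded $h\in D(\mathcal T)$ with mean zero satisfies

$$\|h\|\le40\,\mathsf a,\qquad \mathsf a:=\|\mathcal Lh\|+4\|h\|_\infty\|\Xi\|.\tag{9}$$

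Let $\mathcal D=-\Delta_y+y\cdot\nabla_y$, and take a polynomial $\phi(y)$ with $\|\mathcal D\phi\|=1$. Its Hermite expansion shows that $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le1$, using the Frobenius norm for the Hessian. Put $G=\langle v,\nabla\phi\rangle$, so that $\|G\|\le1$. We estimate each part of $\langle\mathcal Lh,G\rangle=\langle h,\mathcal L^*G\rangle$.

- *Rotation.* We have $\mathcal TG=v^\top\nabla^2\phi\,v-y\cdot\nabla\phi$. Thus $\Pi\mathcal TG=-\mathcal D\phi$ and $\|(\mathcal TG)^\perp\|\le\sqrt2$.
- *Redraws.* Since $\Pi G=0$, their contribution is $-\langle h^\perp,G\rangle$, of size at most $\|h^\perp\|$.
- *Jumps acting on $\Pi h$.* By (5), their contribution has size at most $c\|\Pi h\|$.
- *Kicks acting on $h^\perp$.* The kick part of $\mathcal J^*G$ has $v$-gradient $b\,\mathbb E_m(\nabla\Psi_{g/b}-I_d)\nabla\phi$. Since $|g|/b\le1/\ell$, Lemma 1 bounds its length by $(C_\psi\lambda/b)|\nabla\phi|\le\frac12|\nabla\phi|$. The Gaussian Poincaré inequality in $v$ bounds the contribution by $\frac12\|h^\perp\|$.
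- *Flips acting on $h^\perp$.* The flip part of $\mathcal J^*G$ is $-2(W-c)_+G$, whose $L^1$ norm is at most $2\|\Xi\|$. It contributes at most $4\|h\|_\infty\|\Xi\|$.

Together these give

$$|\langle\Pi h,\mathcal D\phi\rangle|\le\mathsf a+c\|\Pi h\|+3\|h^\perp\| .$$

The images of polynomials under $\mathcal D$ are dense among mean-zero functions of $y$. Taking the supremum over $\phi$ gives $\|\Pi h\|\le\frac43\mathsf a+4\|h^\perp\|$. With (6),

$$\|h\|\le\tfrac43\mathsf a+5\|h^\perp\|,\qquad \|h^\perp\|^2\le\mathsf a\|h\|+\tfrac c2\|h\|^2 .$$

If $\mathsf a<\|h\|/40$, these imply $\|h\|\le(\frac1{30}+5\sqrt{0.03})\|h\|<\|h\|$, a contradiction. This proves (9).

**Step 4: Convergence.** Let $\tilde r$ be $r$ clipped to $[\frac12,2]$. Since $|\nabla\tilde r|^2\le2r|\nabla\log r|^2$, it lies in the Gaussian Sobolev space $H^1(\varphi)$. Approximation by polynomials shows that $\tilde r\in D(\mathcal T)$. By (5),

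$$\mathcal L\tilde r=\langle v,\tilde r\bar g-\nabla\tilde r\rangle+\tilde r\big(\tilde W-\langle\bar g,v\rangle\big).$$

On $\Omega$ we have $|\tilde r\bar g-\nabla\tilde r|^2\le2r|\bar g-\nabla\log r|^2$. Off $\Omega$, $\nabla\tilde r=0$ almost everywhere. Hence (3) and (4) give

$$\|\mathcal L\tilde r\|^2\le C(\mathsf e^2+\mathsf e_+^2+\iota).\tag{10}$$

Put $z_0=\int\tilde r\,d\varphi$ and $h_j=z_0H_j-\tilde r$. These functions have mean zero, and $|h_j|\le4$ by (7). They satisfy

$$\mathcal Lh_{j+1}=\alpha(h_{j+1}-h_j)-\mathcal L\tilde r .$$

Apply (9) and use $40\alpha=\frac13$ to obtain

$$\|h_{j+1}\|\le\tfrac12\|h_j\|+60\big(\|\mathcal L\tilde r\|+16\|\Xi\|\big).$$

Also $|z_0-1|\le\min\{1,C\iota\}$ by (3), and $\|\tilde H-\tilde r\|\le\|h_\ell\|+2|z_0-1|$. Iterating and using (4) and (10) gives

$$\|\tilde H-\tilde r\|^2\le C(\mathsf e^2+\mathsf e_+^2+\iota).\tag{11}$$

**Step 5: Passing to KL.** With probability $(1+120b)^{-\ell}$, the actual process makes no kick. Conditional on this event, its output has law $\varphi$. Hence $\hat H\ge(1+120b)^{-\ell}\ge e^{-\ell^2}$.

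Write $\mathrm{KL}(\nu\|\hat\nu)=\int\Phi\,d\varphi$ with $\Phi=r\log(r/\hat H)-r+\hat H$. There are three regions.

- On $\Omega\cap\{|\hat H-\tilde H|\le\frac14\}$, we have $\hat H\ge\frac14$. Thus $\Phi\le(r-\hat H)^2/\hat H\le8(\tilde r-\tilde H)^2+2|\hat H-\tilde H|$.
- On the rest of $\Omega$, $\Phi\le C\ell^2+|\hat H-\tilde H|\le C\ell^2|\hat H-\tilde H|$.
- Off $\Omega$, $\Phi\le r^2+\ell^2r+2+|\hat H-\tilde H|$.

Integrating and using (3), (8) and (11) gives $\mathrm{KL}(\nu\|\hat\nu)\le C(\mathsf e^2+\ell^5\mathsf e_+^2+\ell^5\iota)$. Finally, $\ell^5\iota\le C\Upsilon2^{-\ell/3}$. ∎

## D PROOF OF THEOREM 2

We drop the indices $n$ and $\theta$.

**The true reverse step.** The forward process satisfies $X_{t_k}=e^{\gamma_k}X_{t_{k+1}}+\omega_ky$, where $y\sim\varphi$ is independent of $(X_0,X_{t_k})$. Given $X_{t_{k+1}}=x$, the law of $y$ is $\nu_x=r_x\varphi$, with

$$r_x(y)=e^{d\gamma_k}\frac{q_{t_k}(e^{\gamma_k}x+\omega_ky)}{q_{t_{k+1}}(x)},\qquad \nabla\log r_x(y)=\omega_k(\nabla\log q_{t_k})(e^{\gamma_k}x+\omega_ky).$$

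The field in (2) satisfies the hypotheses of Proposition 1 with $R=\sqrt{\kappa V}$ and $\lambda=\kappa\Lambda$. Indeed, $R+\lambda\le2V\le2^{\ell/4}$. We average the three error terms over $x\sim q_{t_{k+1}}$.

**The score term.** Since $\omega_k^2\le1$, we have $\omega_k^2\le\frac32\log(1+\omega_k^2)=3\gamma_k$. Therefore

$$\mathbb E\,\mathsf e^2=\omega_k^2\,\mathbb E_{q_{t_k}}|\bar s-\nabla\log q_{t_k}|^2\le3\gamma_k\,\mathbb E_{q_{t_k}}|\bar s-\nabla\log q_{t_k}|^2.\tag{12}$$

**The moment term.** Let $P$ be the true law of $(X_0,X_{t_{k+1}},y)$. Let $P'$ be obtained by replacing $y$ with an independent standard Gaussian. Then $r_x(y)$ is the conditional expectation of $dP/dP'$ under $P'$ given $(x,y)$.

Under $P$, given $X_0$, the $d$ coordinate pairs of $(X_{t_{k+1}},y)$ are independent Gaussian pairs. Each has squared correlation

$$\varrho^2=\frac{1-e^{-2\gamma_k}}{\beta_{t_{k+1}}}=\frac\kappa{1+\kappa}.$$

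For $j=\pm\ell$, Jensen's inequality and a Gaussian integral give

$$\mathbb E_{P'}\,r_x(y)^j\le(1-\varrho^2)^{d(1-j)/2}\big(1-(j-1)^2\varrho^2\big)^{-d/2}\le e^{d\kappa\ell/2+d\kappa(\ell+1)^2}\le2 .$$

Hence $\mathbb E\Upsilon\le4$.

**The tail term.** The event $|\bar g|>\ell^{-2}$ is the event $\beta_{t_k}|\bar s|^2>d\ell$. So $\mathsf e_+=0$ in the case $\chi=1$.

In general, put $u=\sqrt{\beta_{t_k}}\,\bar s$ and $w=\sqrt{\beta_{t_k}}\nabla\log q_{t_k}$. Considering whether $|w|\le|u|/2$ gives

$$|u|^2\mathbf 1\{|u|^2>d\ell\}\le4|u-w|^2+4|w|^2\mathbf 1\{|w|^2>d\ell/4\}.$$

By (1) and Jensen's inequality, $\mathbb Ee^{|w|^2/(4d)}\le\mathbb Ee^{|Z|^2/(4d)}\le\sqrt2$. The last term above therefore has mean at most $Cde^{-\ell/32}$. Multiplying by $\kappa\le1/d$ gives

$$\mathbb E\,\mathsf e_+^2\le4\,\mathbb E\,\mathsf e^2+Ce^{-\ell/32}.\tag{13}$$

**Summing the errors.** The choice of $K$ gives $e^{-2T}\le\epsilon/(d+M_2)\le\frac12$. By convexity of KL,

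$$\mathrm{KL}(q_T\|\varphi)\le\tfrac12\big[e^{-2T}M_2+d(\beta_T-1-\log\beta_T)\big]\le\tfrac12e^{-2T}(M_2+d)\le\epsilon/2 .$$

Also,

$$K\le1+\frac2\kappa\log\frac{d+M_2}{2\delta\epsilon}\le\frac\ell\kappa=d\ell^6 .$$

Data processing, the chain rule for KL, Proposition 1 and (12)–(13) now yield

$$\mathrm{KL}(q_\delta\|p)\le\frac\epsilon2+\sum_{k<K}\mathbb E_{x\sim q_{t_{k+1}}}\mathrm{KL}(\nu_x\|\hat\nu_x)\le\frac\epsilon2+C\chi\,\mathcal E+Cd\ell^{11}e^{-\ell/32}.$$

The last term is at most $\epsilon/2$ when $C_1$ is large enough.

**Counting evaluations.** One call of Step makes $120\ell b$ evaluations in expectation. The total is at most

$$120\,\ell^3\kappa^{-1}\big(\sqrt{\kappa V}+\kappa\Lambda\big)=120\big(\ell^{11/2}\sqrt{dV}+\ell^3\Lambda\big).\qquad∎$$

## E PROOF OF COROLLARY 2

Write $\mathcal E=\frac1N\sum_n\mathcal E_n$, so that $\nabla\mathcal E=\nabla F$. Consider the Hilbert space with squared norm $\frac1N\sum_{n,k}\gamma_k\mathbb E_{q_{n,t_k}}|\cdot|^2$. Let $f$ be the score residual at $\theta$, and let $J$ be its derivative in $\theta$. For $|u|\le B$,

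$$\|f+Ju\|^2\ge\|f\|^2+2\langle f,Ju\rangle=\mathcal E(\theta)+\langle\nabla F(\theta),u\rangle\ge\mathcal E(\theta)-B|\nabla F(\theta)| .$$

Thus $\mathcal E\le\mathcal A_B+B|\nabla F|$. Theorem 2, Corollary 1 and Jensen's inequality give (a).

Under the hypothesis of (b), $\mathcal E-\inf\mathcal E=F-\inf F\le|\nabla F|^2/(2\mu)$, which gives (b).

In (c), $F$ is the denoising loss of the common mean network under $\bar q_0$, and $\bar q_0$ satisfies Assumption 4. The same arguments therefore apply to $\bar q_0$. The identity holds for every $p$, by averaging

$$\log\frac{q_{n,\delta}}p=\log\frac{q_{n,\delta}}{\bar q_\delta}+\log\frac{\bar q_\delta}p$$

under $q_{n,\delta}$ and then over $n$. It shows that the average error is at least $I$. Finally, $q_{n,\delta}\le N\bar q_\delta$ gives $I\le\log N$. ∎

## F PROOF OF THEOREM 3

We adapt two testing arguments for stochastic gradient oracles (Chatterji et al., 2022; Chen et al., 2026b, Proposition 4.1).

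For data $\mathcal N(ae_1,I_d)$, the score is $-x+e^{-t}ae_1$. Let $\mathrm{Proj}$ be the projection onto the centered ball of radius $\sqrt\Lambda/2$. Take submodels

$$s(x,t)=-\mathrm{Proj}(x)+e^{-t}\xi e_1,$$

where the mask selects a scalar $\xi$ with $\mathbb E\xi=a$, $|\xi|\le\sqrt V/2$ and $\mathbb E\xi^2\le\Lambda/4$. Assumption 2 holds by the triangle inequality. Since $\sqrt d+1\le\sqrt\Lambda/4$, Gaussian concentration bounds the error of the mean network by

$$\mathbb E\big(|X_t|-\sqrt\Lambda/2\big)_+^2\le2e^{-\Lambda/32}.$$

A drawn submodel reveals only $\xi$. Let $\mathsf B$ be the largest expected number of draws over the instances below, and assume it is finite. By Pinsker's inequality, each output law is within $\sqrt{\epsilon/2}$ of its target in total variation.

**The term $\Lambda$.** Take $\xi\in\{\pm\sqrt\Lambda/2\}$ with mean $a=1$ or $a=-1$. With $z=2/\sqrt\Lambda\le\frac14$, the KL divergence between single draws is

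$$z\log\frac{1+z}{1-z}\le3z^2=\frac{12}\Lambda .$$

The targets are at total variation distance at least $0.45$, so the outputs are at distance at least $0.4$. The chain rule for the stopped sequence of draws and Pinsker's inequality give $12\mathsf B/\Lambda\ge0.32$. Hence $\mathsf B\ge\Lambda/40$, which proves the theorem when $V\le\Lambda^2$.

**The term $\sqrt V$.** Suppose $V>\Lambda^2$. Compare $\xi=0$ with the variable that equals $\sqrt V/2$ with probability $\Lambda/V$ and is zero otherwise. The latter has mean $a=\Lambda/(2\sqrt V)\le\frac12$.

The targets are at distance at least $a/5$, and $\sqrt{2\epsilon}\le0.03a$. The outputs are therefore at distance at least $a/6$. The two runs agree until the first nonzero draw, so this distance is also at most $\mathsf B\Lambda/V$. Thus $\mathsf B\ge\sqrt V/12$. Combining the two bounds proves the theorem. ∎

## G SOME ADDITIONAL DISCUSSION

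**Why the training rule is changed.** DLG assumes $|\theta-\theta\odot m|^2\le w^2|\theta|^2$ with $w^2<\frac12$. If this is required for every $\theta$, it permits no pruning. If it is required only along the iterates, Theorem 1 of DLG fails.

To see this, take two workers with exact gradients, $S=1$, masks $(1,1)$ and $(1,0)$, and the common loss

$$F(x,y)=x^2+xy+y^2-\tfrac92x-4y .$$

At $\theta_0=(2,1)$ the condition holds with $w^2=\frac15$. The two masked gradients are $(\frac12,0)$ and $(-\frac12,0)$, so coordinate-wise aggregation never moves. The squared gradient norm stays at $\frac14$. The claimed bound, however, becomes arbitrarily small for large $Q$ and small $\sigma_1,\sigma_2$. The proof in DLG bounds the retained part $|\theta\odot m|^2$ by $w^2|\theta|^2$, whereas its assumption controls the removed part. None of our proofs uses a result of DLG.

**Limitations and future work.**

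- Theorem 1 requires masks drawn independently of the training history. It does not cover weight-dependent rules such as Top-$k$, although Theorem 2 applies to models trained with them.
- When pruning is biased, the approximation error in Corollary 2 is that of the mean network. It can exceed that of the full network.
- We count network evaluations and treat the one-dimensional map $\vartheta_u$ as exactly computable. The constants and logarithmic powers are large, and we make no claim about practical speed.
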